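# FINITE-HORIZON APPROXIMATION RATES WITHOUT SMOOTHNESS IN INFINITE-HORIZON OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted infinite-horizon problems on a $d$-dimensional cube are studied, with a strongly concave transition reward of class $\mathcal C^m$. Their value functions may have hardly more than two derivatives, however large $m$ is. It is proved that the value and optimal policy functions nevertheless have the same order of metric entropy as balls of $\mathcal C^m$ and $\mathcal C^{m-1}$, and that deep networks attain the corresponding rates up to logarithms. Linear schemes can be much slower. For interior policies, their best exponent is found in closed form, in terms of $m$, the discount factor and the condition number of the reward.

**AMS Classification:** 90C39, 41A46

**Keywords:** Dynamic programming, Infinite horizon, Metric entropy, Kolmogorov widths, Deep networks, Bessel potentials.

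## 1. INTRODUCTION

The object of this paper is the discounted optimization problem

$$
\text{Problem }\Sigma_\infty:\qquad J_h(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^t h(x_t,x_{t+1})\ :\ (x_t,x_{t+1})\in D,\ t=0,1,\dots\Big\}.
$$

Here $0<\beta<1$, the states lie in $X\subset\mathbb R^d$, and $D\subseteq X\times X$. The reward $h$ is strongly concave and of class $\mathcal C^m$. We call $J_h$ the *value function*, and denote by $g_h:X\to X$ the *optimal policy*.

Gnecco and Sanguineti [10] proposed to choose approximators for these two functions on the basis of their a priori smoothness. With a finite horizon and interior policies they obtained the classes $\mathcal C^m$ and $\mathcal C^{m-1}$ [10, Proposition 5.10]. Thus $n$ parameters give errors of order $n^{-m/d}$ and $n^{-(m-1)/d}$. With an infinite horizon their global result stops at the orders two and one [10, Proposition 5.2], and indeed $J_h$ need not be three times differentiable [1]. This suggests a question that we have not found in the literature.

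*Does the infinite horizon make the value and policy functions harder to approximate, or does it only make them less smooth?*

General arguments give two rates for $J_h$. Concavity gives $n^{-2/d}$ [6], and approximating $h$ on its $2d$-dimensional domain gives $n^{-m/(2d)}$. We show that the finite-horizon rates survive intact, but that the classical schemes cannot attain them.

- With $n$ bits, the best possible errors for $J_h$ and $g_h$ have exact orders $n^{-m/d}$ and $n^{-(m-1)/d}$. The least possible loss of reward has order $n^{-(2m-2)/d}$. Constraints are allowed to bind (Proposition 3.2).
- Networks with $n$ weights and depth $O(\log^2 n)$ attain all three rates, up to logarithms (Proposition 4.2).
- For interior policies there is an explicit critical order of smoothness $s>2$, the same in every Bessel potential scale. It tends to $2$ as the condition number of $h$ grows (Propositions 5.2 and 5.3).
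- For these problems, linear spaces have the exact exponent $\min\{m,s\}/d$ for the value function. Adaptive meshes cannot pass $s/d$ either (Propositions 5.5 and 5.6).

Dong, Luo and Ma [9] showed, in a model with two actions and discontinuous rewards, that value functions can be fractal while planning with the model remains simple. Networks that unroll gradient methods for finite-horizon convex control problems were constructed in [15, 17, 11], and we use that idea. The additional point here is that the reward has to be known accurately only near the $d$-dimensional graph of the optimal policy.

Section 2 collects perturbation estimates. Section 3 computes the entropies and Section 4 constructs the networks. Section 5 treats smoothness and the classical schemes. Section 6 compares the schemes, and Section 7 deals with general correspondences. The Appendix constructs a reward with a prescribed optimal policy.

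## 2. ERROR PROPAGATION FROM THE REWARD TO THE SOLUTION

Fix an integer $m\ge3$ and numbers $0<\alpha<A$ and $0<\rho<1$. Put $\mu=(A+\alpha)/2$ and $\nu=(A-\alpha)/2$.

**Assumption 2.1.** *$X=[-1,1]^d$, $D=X\times X$, and:*

*(i) $h\in\mathcal C^m(D)$, with partial derivatives of orders $0,\dots,m$ bounded in modulus by $M$;*

*(ii) $\alpha I\le-\nabla^2h\le AI$ on $D$.*

Let $\mathcal H_M$ be the set of these rewards, and $\mathcal H_M^{\rm int}$ the subset for which $g_h(X)\subseteq\rho X$. Positive constants $c,C$ may depend on $d,m,\alpha,A,\beta,\rho,M$ and on other fixed parameters. The Euclidean norm is $|\cdot|$, and $\nabla_1,\nabla_2$ are the gradients in the two arguments of $h$. We write

$$
\Gamma_h=\{(x,g_h(x)):x\in X\},\qquad 
\mathrm{Loss}_h(f)=\sup_{x\in X}\Big[J_h(x)-\sum_{t\ge0}\beta^th\big(f^t(x),f^{t+1}(x)\big)\Big],
$$

where $f^t$ is the $t$-th iterate of a policy $f:X\to X$.

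The rest of this section uses only (ii), and holds for every compact convex $X$ with nonempty interior. Fix $y_0=x$. For a path $\mathbf y=(y_t)_{t\ge1}$ in $X$, let

$$
z_t=(y_t,y_{t+1}),\qquad H(\mathbf y)=\sum_{t\ge0}\beta^th(z_t),\qquad \|\mathbf y\|^2=\sum_{t\ge1}\beta^{t-1}|y_t|^2 .
$$

In this Hilbert norm, $(\nabla H)_t=\nabla_2h(z_{t-1})+\beta\nabla_1h(z_t)$. Two paths from $x$ satisfy

$$
\sum_{t\ge0}\beta^t|z_t-z_t'|^2=(1+\beta)\|\mathbf y-\mathbf y'\|^2. \tag{1}
$$

So the second variation of $-H$ lies between $(1+\beta)\alpha I$ and $(1+\beta)AI$. The unique optimal path $\mathbf y^o$ is the $g_h$-orbit of $x$. It is characterized by

$$
\langle\nabla H(\mathbf y^o),\mathbf y-\mathbf y^o\rangle\le0\quad\text{for all feasible }\mathbf y. \tag{2}
$$

In particular, the *Euler equation* $\nabla H=0$ is sufficient for optimality, and it is necessary for interior paths. Strong concavity and (2) also give, for every policy $f$,

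$$
\tfrac\alpha2\|f-g_h\|_\infty^2\le\mathrm{Loss}_h(f). \tag{3}
$$

The next estimate is akin to the Euler residual bounds of Santos [25].

**Lemma 2.2.** *Let $h,h'$ satisfy (ii). Suppose that $|h-h'|\le\varepsilon_0$ and $|\nabla h-\nabla h'|\le\varepsilon_1$ on $\Gamma_h\cup\Gamma_{h'}$. Then*

$$
\|J_h-J_{h'}\|_\infty\le\frac{\varepsilon_0}{1-\beta},\qquad 
\mathrm{Loss}_h(g_{h'})\le\frac{\varepsilon_1^2}{2\alpha(1-\beta)},\qquad 
\|g_h-g_{h'}\|_\infty\le\frac{\varepsilon_1}{\alpha\sqrt{1-\beta}} .
$$

**Proof.** For the first bound, use the optimal path of each problem in the other one. Now let $z_t,z_t'$ be the optimal transitions from the same initial state. Then

$$
h(z_t)-h(z_t')\le\langle\nabla h'(z_t'),z_t-z_t'\rangle+\varepsilon_1|z_t-z_t'|-\tfrac\alpha2|z_t-z_t'|^2
\le\langle\nabla h'(z_t'),z_t-z_t'\rangle+\frac{\varepsilon_1^2}{2\alpha}.
$$

Summing with weights $\beta^t$ and using (2) for $h'$ gives the second bound. The third follows from (3). ■

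We also need the Lipschitz continuity of $g_h$, due to Montrucchio [20]. For $y=g_h(x)$ and $y'=g_h(x')$, strong concavity of the two Bellman maximizations gives

$$
\alpha|y-y'|^2\le h(x,y)-h(x,y')-h(x',y)+h(x',y')\le A|x-x'||y-y'|.
$$

Consequently,

$$
\Gamma_h\text{ is covered by }C\delta^{-d}\text{ balls of radius }\delta,\qquad 0<\delta\le1. \tag{4}
$$

## 3. ENTROPY OF THE VALUE AND OPTIMAL POLICY FUNCTIONS

Let $E_J(\varepsilon)$ be the logarithm of the least number of functions needed to approximate every $J_h$, $h\in\mathcal H_M$, within $\varepsilon$ in the supremum norm. Define $E_g(\varepsilon)$ likewise for the policies $g_h$. Let $E_{\rm loss}(\varepsilon)$ be the logarithm of the least size of a set of policies that contains, for each $h\in\mathcal H_M$, a policy of loss at most $\varepsilon$.

The lower bounds will come from the following family.

**Lemma 3.1.** *There are $b,\varepsilon_0>0$, a quadratic function $J_*$ and a linear map $g_*$ with the following property, for $M$ large enough. If $\psi$ is supported in $X$ and $\|\psi\|_{\mathcal C^m(\mathbb R^d)}\le\varepsilon_0$, then some $h\in\mathcal H_M^{\rm int}$ has $J_h=J_*+\psi$ and $g_h=g_*+\nabla\psi/b$.*

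**Proof.** Let $U(x)=\frac{b^2}{2(1+\beta)\mu}|x|^2+\psi(x)$, let $U^*$ be its Legendre transform, and put

$$
h(x,y)=-\tfrac\mu2|x|^2+\tfrac{\beta\mu}2|y|^2+b\langle x,y\rangle-U^*(by)-\beta U(y),\qquad J(x)=U(x)-\tfrac\mu2|x|^2 .
$$

By Fenchel's inequality, $h(x,y)+\beta J(y)\le J(x)$, with equality exactly for $y=\nabla U(x)/b$.

For $\psi=0$ we have $\nabla^2h=-\mu I+O(b)$, and $\nabla U/b=O(b)$ on $X$. Fix $b$ so small that (ii) holds strictly and $\nabla U/b$ maps $X$ into the interior of $\rho X$. By the inverse function theorem, both properties persist for small $\varepsilon_0$, and $h$ stays bounded in $\mathcal C^m$. Hence $J$ solves Bellman's equation, and $g_h=\nabla U/b$. ■

**Proposition 3.2.** *For every sufficiently large $M$, as $\varepsilon\to0$,*

$$
E_J(\varepsilon)\asymp\varepsilon^{-d/m},\qquad E_g(\varepsilon)\asymp\varepsilon^{-d/(m-1)},\qquad E_{\rm loss}(\varepsilon)\asymp\varepsilon^{-d/(2m-2)} .
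$$

*The same holds with $\mathcal H_M^{\rm int}$ in place of $\mathcal H_M$.*

**Proof.** For the upper bounds we encode Taylor coefficients, as in [16], along a tree, as in [7]. The tree is selected by the solution of the problem.

Divide $D$ dyadically into closed cubes of side $2^{1-j}$, and let $S_j$ be the set of those that meet $\Gamma_h$. By (4), $\#S_j\le C2^{jd}$. The parent of a cube of $S_j$ lies in $S_{j-1}$. Label each $Q\in S_j$, with centre $z_Q$, by the integers

$$
\big\lfloor2^{j(m-|\iota|)}\partial^\iota h(z_Q)\big\rfloor,\qquad|\iota|\le m-1 .
$$

By Taylor's formula, the label determines each $\partial^\iota h$ on $Q$ within $C2^{-j(m-|\iota|)}$. So a labelled cube leaves at most $C$ possibilities for its children in $S_{j+1}$ and for their labels. The root has at most $C$ possible labels. With $\delta=2^{-\bar j}$, the number of labelled trees of height $\bar j$ is therefore at most

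$$
\exp\Big(C\sum_{j\le\bar j}2^{jd}\Big)\le\exp(C\delta^{-d}).
$$

Suppose that $h$ and $h'$ have the same labelled tree. Its last generation covers both $\Gamma_h$ and $\Gamma_{h'}$, and on those cubes $|h-h'|\le C\delta^m$ and $|\nabla h-\nabla h'|\le C\delta^{m-1}$. Choose one reward for each tree that occurs. Lemma 2.2 then gives the three upper bounds.

For the lower bounds, fix a nonzero $\psi_0\in\mathcal C_0^\infty$. Apply Lemma 3.1 to

$$
\psi(x)=c\,\delta^m\sum_{i=1}^{n}\pm\psi_0\big((x-a_i)/\delta\big),\qquad n\asymp\delta^{-d}, \tag{5}
$$

where the summands have disjoint supports in $X$. We obtain $2^n$ rewards whose value functions are $c\delta^m$-separated and whose policies are $c\delta^{m-1}$-separated. By (3), no policy has loss below $c\delta^{2m-2}$ for two of them. ■

## 4. APPROXIMATION BY DEEP NETWORKS

A *network* is a feedforward network with activation $\max\{t,0\}$ and linear outputs. As in [27], connections may skip layers. We use the fact that the product of two bounded numbers can be computed within $\varepsilon$ by a network with $O(\log(1/\varepsilon))$ bounded weights [27, Proposition 3 and its proof].

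Networks approximate cheaply on sets of low dimension [22]. Accuracy on $\Gamma_h$ alone does not suffice here, because the network has to find the optimal path starting from a poor guess. We therefore let the accuracy deteriorate gradually away from $\Gamma_h$.

**Lemma 4.1.** *Let $h\in\mathcal H_M$, $k\ge2$ and $\eta>0$. Let $F\in\mathcal C^k(D)$ have derivatives of orders $0,\dots,k$ bounded by $M$. For $0<\delta<1/2$ there is a network $\Phi$ such that*

$$
|\Phi(z)-F(z)|\le C\delta^k+\eta\,\mathrm{dist}(z,\Gamma_h)^{k-1},\qquad z\in D .
$$

*It has depth at most $C\log(1/\delta)$, and at most $C\delta^{-d}\log(1/\delta)$ weights, of modulus at most $C/\delta$. The constant $C$ depends also on $k$ and $\eta$.*

**Proof.** On the grid of mesh $2^{-j}$, take the partition of unity formed by products of hat functions. Multiply each member by the Taylor polynomial of $F$ of degree $k-1$ at its node. The sum approximates $F$ within $C2^{-jk}$. Each summand is a combination of boundedly many products of bounded piecewise linear factors. It can thus be computed within $2^{-j(k+2d)}$ with $O(j)$ weights of modulus $O(2^j)$.

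Let $U_j=\{z\in D:\mathrm{dist}(z,\Gamma_h)\le2^{-j}\}$. By (4), only $O(2^{jd})$ summands are not identically zero on $U_j$. Keeping these, we get a network $\Phi_j$ with $O(j2^{jd})$ weights and

$$
|\Phi_j-F|\le C_12^{-jk}\quad\text{on }U_j .
$$

At one level $j_0$, to be chosen, keep all the summands and redefine $U_{j_0}=D$. The constant $C_1$ does not depend on $j_0$.

Let $\bar j=\max\{j_0,\lceil\log_2(1/\delta)\rceil\}$. Let $\mathrm{cl}_j$ be the projection of $\mathbb R$ onto the interval $|t|\le2C_12^{-(j-1)k}$, which takes two units to compute. Put

$$
\Phi=\Phi_{j_0}+\sum_{j=j_0+1}^{\bar j}\mathrm{cl}_j(\Phi_j-\Phi_{j-1}).
$$

Given $z$, let $i\in[j_0,\bar j]$ be the largest index with $z\in U_i$. For $j\le i$ the projections are inactive, so these terms telescope to $\Phi_i(z)$. The others add up to at most $3C_12^{-ik}$ in modulus. Hence $|\Phi(z)-F(z)|\le4C_12^{-ik}$.

If $i=\bar j$, this is at most $4C_1\delta^k$. Otherwise $2^{-i}<2\,\mathrm{dist}(z,\Gamma_h)$, and it is at most $4C_12^{-j_0}(2\,\mathrm{dist}(z,\Gamma_h))^{k-1}$. It remains to choose $j_0$ large in terms of $\eta$. ■

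**Proposition 4.2.** *For every $h\in\mathcal H_M$ and $0<\delta<1/2$ there is a network with outputs $\tilde J:X\to\mathbb R$ and $\tilde g:X\to X$ such that*

$$
\|J_h-\tilde J\|_\infty\le C\delta^m,\qquad\|g_h-\tilde g\|_\infty\le C\delta^{m-1},\qquad\mathrm{Loss}_h(\tilde g)\le C\delta^{2m-2}.
$$

*It has depth at most $C\log^2(1/\delta)$, and at most $C\delta^{-d}\log^3(1/\delta)$ weights, of modulus at most $C/\delta$.*

**Proof.** Since $m\ge3$ and $D$ is bounded, Lemma 4.1 provides, for any $\eta>0$, networks $\Psi=(\Psi_1,\Psi_2)$ and $\tilde h$ with

$$
|\Psi-\nabla h|\le C\delta^{m-1}+\eta\,\mathrm{dist}(\cdot,\Gamma_h),\qquad
|\tilde h-h|\le C\delta^m+C\,\mathrm{dist}(\cdot,\Gamma_h)^2. \tag{6}
$$

Let $\tau=1/((1+\beta)A)$, and take $N=O(\log(1/\delta))$ with $\beta^N\le\delta^{2m-2}$. Let $\Pi$ be the projection onto the feasible paths, which clips every coordinate to $[-1,1]$. On input $y_0=x$, the network starts from $\mathbf y=0$ and repeats the step $\mathbf y\leftarrow\Pi\mathbf w$, where

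$$
w_t=y_t+\tau\big(\Psi_2(z_{t-1})+\beta\Psi_1(z_t)\big)\quad(1\le t\le N),\qquad w_t=0\quad(t>N).
$$

Put $\mathbf w^o=\mathbf y^o+\tau\nabla H(\mathbf y^o)$, so that $\mathbf y^o=\Pi\mathbf w^o$ by (2). The map $\mathbf y\mapsto\mathbf y+\tau\nabla H(\mathbf y)$ has Lipschitz constant at most $1-\alpha/A$. Moreover $\mathrm{dist}(z_t,\Gamma_h)\le|z_t-z_t^o|$. So (1) and (6) give

$$
\|\mathbf w-\mathbf w^o\|\le(1-\alpha/A+C_0\eta)\|\mathbf y-\mathbf y^o\|+C\delta^{m-1}+C\beta^{N/2},
$$

with $C_0$ independent of $\eta$. Choose $\eta=\alpha/(2AC_0)$. Since $\Pi$ is nonexpansive, after $O(\log(1/\delta))$ steps we reach $\mathbf y=\Pi\mathbf w$ with

$$
\|\mathbf y-\mathbf y^o\|\le\|\mathbf w-\mathbf w^o\|\le C\delta^{m-1}. \tag{7}
$$

The outputs are $\tilde g(x)=y_1$ and $\tilde J(x)=\sum_{t<N}\beta^t\tilde h(z_t)$. The bound for $\tilde g$ is contained in (7).

Since $\langle\mathbf w-\mathbf y,\mathbf y^o-\mathbf y\rangle\le0$, we have

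$$
\tau\langle\nabla H(\mathbf y^o),\mathbf y^o-\mathbf y\rangle
=\langle\mathbf w^o-\mathbf y^o,\mathbf y^o-\mathbf y\rangle
\le\langle\mathbf w^o-\mathbf w,\mathbf y^o-\mathbf y\rangle\le C\delta^{2m-2}.
$$

Taylor's formula then gives $0\le J_h(x)-H(\mathbf y)\le C\delta^{2m-2}$, whether or not constraints bind. In particular,

$$
h(x,\tilde g(x))+\beta J_h(\tilde g(x))\ge J_h(x)-C\delta^{2m-2}\quad\text{for all }x,
$$

and summation along the orbits of $\tilde g$ bounds the loss. By (1), (6) and (7),

$$
|\tilde J(x)-H(\mathbf y)|\le C(\delta^m+\delta^{2m-2}+\beta^N)\le C\delta^m .
$$

Finally, the network consists of $O(\log(1/\delta))$ consecutive blocks. Each contains $O(N)$ parallel networks from Lemma 4.1. ■

**Remark 4.3.** By rounding the weights, a network with this depth, this bound on the weights, and $n\le\delta^{-d}$ weights can be encoded within $\delta^m$ by $n\log^{O(1)}(1/\delta)$ bits. So Proposition 3.2 shows that the size is optimal among such networks, up to logarithms.

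## 5. SMOOTHNESS AND THE LIMITS OF CLASSICAL SCHEMES

### 5.1. Earlier results on smoothness

- Interior policies of strongly concave problems are of class $\mathcal C^1$ [23, 21]. They need not be twice differentiable [1], and cubic rewards can already fail to give higher differentiability [24].
- Conditions of the form $\beta L^r<1$, with $L$ an expansion rate of the dynamics, are the usual source of $\mathcal C^r$ regularity for invariant sections [13]. For Hölder continuity of value functions, see [12]. Below we find the best $L$ that the reward guarantees.
- Every $\mathcal C^2$ map is an optimal policy under strong enough discounting [5], and there is a version for Lipschitz maps [19]. We need a variant with a smooth reward and prescribed Hessian bounds, which is proved in the Appendix.

### 5.2. Smoothness below the critical order

Let $\gamma=\nu/\sqrt{\alpha A}$. Define $\lambda\in(0,\beta^{-1/2})$ and $s\in(2,\infty]$ by

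$$
(1+\beta)\lambda=\gamma\,(1-\beta\lambda^2),\qquad
s=\begin{cases}\ln(1/\beta)/\ln\lambda&\text{if }\lambda>1,\\ \infty&\text{if }\lambda\le1.\end{cases} \tag{8}
$$

Thus $s<\infty$ exactly when $\gamma>(1+\beta)/(1-\beta)$, and $s\downarrow2$ as $A/\alpha\to\infty$. For $\beta=1$, the root $\lambda$ would be the familiar decay rate for inverses of tridiagonal matrices [8].

The property of $\lambda$ that we use is

$$
(A-P)(P-\alpha)\le\lambda^2(\alpha+\beta P)(A+\beta P)\qquad(P\in\mathbb R), \tag{9}
$$

with equality at one point $P_*\in(\alpha,A)$. Indeed, the right side minus the left side is

$$
(1+\beta^2\lambda^2)P^2-2\mu(1-\beta\lambda^2)P+\alpha A(1+\lambda^2).
$$

Its discriminant is $4[\nu^2(1-\beta\lambda^2)^2-\alpha A(1+\beta)^2\lambda^2]=0$. The double root is positive, so both sides of (9) are positive there.

For non-integer $r$, the symbol $\mathcal C^r$ denotes the Hölder space.

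**Lemma 5.1.** *Let $h\in\mathcal H_M$. Let $W_0,W_1,\dots$ be concave $\mathcal C^1$ functions with $W_{N+1}(x)=\max_y[h(x,y)+\beta W_N(y)]$, and suppose that the maximizers $g_N(x)$ are interior. Then, for $j<N$, the map $g_j\circ\cdots\circ g_{N-1}$ has Lipschitz constant at most $\gamma\lambda^{N-j-1}$.*

**Proof.** Take two paths $x_t,x_t'$ of the recursion $x_{t+1}=g_{N-1-t}(x_t)$. Put

$$
v_t=x_t-x_t',\qquad p_t=\nabla W_{N-t}(x_t')-\nabla W_{N-t}(x_t),\qquad P_t=\langle p_t,v_t\rangle/|v_t|^2\ge0,
$$

with $P_t=0$ if $v_t=0$. By the envelope and first-order conditions, the values of $-\nabla h$ at the two $t$-th transitions differ by $(p_t,-\beta p_{t+1})$. The map $z\mapsto-\nabla h(z)-\mu z$ is $\nu$-Lipschitz, so

$$
|p_t-\mu v_t|^2+|\beta p_{t+1}+\mu v_{t+1}|^2\le\nu^2(|v_t|^2+|v_{t+1}|^2).
$$

Project the two vectors on the left onto $v_t$ and $v_{t+1}$. With $e_t=(\alpha+\beta P_t)(A+\beta P_t)|v_t|^2$, this gives

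$$
e_{t+1}\le(A-P_t)(P_t-\alpha)|v_t|^2 .
$$

Hence $e_1\le\nu^2|v_0|^2$, and $e_{t+1}\le\lambda^2e_t$ by (9). Since $e_t\ge\alpha A|v_t|^2$, we get $|v_t|\le\gamma\lambda^{t-1}|v_0|$. ■

**Proposition 5.2.** *Let $r$ be a non-integer with $2<r\le\min\{m,s\}$. Then $\|J_h\|_{\mathcal C^r(X)}+\|g_h\|_{\mathcal C^{r-1}(X)}\le C$ for all $h\in\mathcal H^{\rm int}_M$.*

**Proof.** Extend $J_h$ to a concave Lipschitz function on $\mathbb R^d$ and mollify it. This gives a concave $W_0$ with $\|W_0-J_h\|_\infty\le\varepsilon:=\alpha(1-\rho)^2/8$ and $\|W_0\|_{\mathcal C^m}\le C$. Define $W_N$ and $g_N$ as in Lemma 5.1.

The $W_N$ are concave, and $\|W_N-J_h\|_\infty\le\varepsilon\beta^N$. Strong concavity gives $\alpha|g_N-g_h|^2\le2\varepsilon$, so every $g_N$ is interior. With $\Phi_N(x,y)=h(x,y)+\beta W_N(y)$ and $Z_N(x)=(x,g_N(x))$, we have

$$
\nabla_2\Phi_N\circ Z_N=0,\qquad\nabla W_{N+1}=\nabla_1h\circ Z_N. \tag{10}
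$$

As in [10, Proposition 5.10], the implicit function theorem gives $W_N\in\mathcal C^m$ and $g_N\in\mathcal C^{m-1}$.

Let $L=\beta^{-1/r}$, so that $L>1$ and $L\ge\lambda$. We claim that

$$
\|\nabla^kW_N\|_\infty+\|\nabla^{k-1}g_N\|_\infty\le CL^{N(k-r)_+},\qquad2\le k\le m. \tag{11}
$$

For $k=2$ this follows from Lemma 5.1 and (10). Let $k\ge3$, and assume (11) for smaller orders. Differentiate $k-2$ times the identity

$$
\nabla^2W_{N+1}=(\nabla^2\Phi_N\circ Z_N)[\nabla Z_N,\nabla Z_N].
$$

The result is a sum of terms $(\nabla^i\Phi_N\circ Z_N)[\nabla^{j_1}Z_N,\dots,\nabla^{j_i}Z_N]$, with $i\ge2$, $j_l\ge1$ and $\sum j_l=k$. The term with $i=k$ occurs once. The terms that contain $\nabla^{k-1}Z_N=(0,\nabla^{k-1}g_N)$ vanish, by the derivative of the first identity in (10).

In each remaining term, the numbers $i-2,\,j_1-1,\dots,j_i-1$ are at most $k-3$ and add up to $k-2$. By induction, a factor with number $n$ is at most $CL^{N(n+2-r)_+}$. If just one of the exponents $(n+2-r)_+$ is positive, it is at most $k-r-1$. If several are positive, their sum is at most $k-r-(r-2)$. So, with $\eta=\min\{1,r-2\}$,

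$$
\nabla^kW_{N+1}=\beta(\nabla^kW_N\circ g_N)[\nabla g_N,\dots,\nabla g_N]+O\big(L^{N(k-r-\eta)_+}\big).
$$

Iterate this relation, using Lemma 5.1 and $\beta L^k=L^{k-r}$. Since $k\ne r$,

$$
\|\nabla^kW_N\|_\infty\le C\sum_{j=0}^NL^{(k-r)(N-j)}L^{j(k-r-\eta)_+}\le CL^{N(k-r)_+}.
$$

Next differentiate the first identity in (10) $k-1$ times, and solve for $\nabla^{k-1}g_N$ using $\nabla^2_{2,2}\Phi_N\le-\alpha I$. This gives a sum of products of factors already estimated, whose numbers again add up to $k-2$. Their exponents add up to at most $(k-r)_+$, which proves (11).

The difference $W_{N+1}-W_N$ is now $O(L^{-rN})$ in $\mathcal C^0$ and $O(L^{(m-r)N})$ in $\mathcal C^m$. By interpolation it is $O(L^{(k-r)N})$ in $\mathcal C^k$ for $0\le k\le m$. For $k=\lfloor r\rfloor$ we conclude that $\|J_h\|_{\mathcal C^k}\le C$ and

$$
|\nabla^kJ_h(x)-\nabla^kJ_h(x')|\le C\sum_{N\ge0}L^{(k-r)N}\min\{1,L^N|x-x'|\}\le C|x-x'|^{r-k}.
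$$

The bound for $g_h$ follows from the implicit function theorem applied to $\nabla_2h(x,y)+\beta\nabla J_h(y)=0$. ■

### 5.3. Loss of smoothness above the critical order

As in [10], let $\mathcal B_p^r=(I-\Delta)^{-r/2}\mathcal L_p(\mathbb R^d)$ be the Bessel potential space. Let $\Delta_t^j$ be the $j$-th backward difference of step $t$ in the first coordinate. For $1\le p\le\infty$ and $j>r>0$, every $F\in\mathcal B_p^r$ satisfies $\|\Delta_t^jF\|_{\mathcal L_p}=O(t^r)$ [4, Section 6.2].

**Proposition 5.3.** *Let $r>s$. For $M$ large enough there is an infinitely differentiable $h\in\mathcal H_M^{\rm int}$ such that, for every $1\le p\le\infty$, $J_h$ has no extension in $\mathcal B_p^r$ and $g_h$ has no extension in $\mathcal B_p^{r-1}$.*

**Proof.** We construct a policy that expands at a rate close to $\lambda$ on a set of dimension close to $d$. Then we add a small bonus to the reward.

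*(a) The policy.* Let $1<\ell<\lambda$, and let $q$ be a large power of two. Put $\Lambda=\ell^q$ and $k=\lfloor(\Lambda-1)/8\rfloor\ge2$, and define $r_0,r_1$ by

$$
\Lambda^{-r_0}=\beta^q(k/\Lambda)^d,\qquad k^{-r_1}=\beta^q .
$$

Both numbers tend to $\ln(1/\beta)/\ln\ell$ as $q\to\infty$. So we can fix $\ell$ and $q$ with $r_0,r_1<r$.

For $0\le i<q$ with binary expansion $\sum_l\epsilon_l2^l$, put $c_i=\sum_l\epsilon_l\theta^l$, and let $c_q=c_0=0$. Adding one modulo $q$ preserves the lowest digit at which two integers differ. Hence

$$
|c_{i+1}-c_{j+1}|\le(1-2\theta)^{-1}|c_i-c_j| .
$$

Fix $\theta\in(0,1/2)$ with $(1-2\theta)^{-1}<\ell$.

Let $\sigma$ be the odd function equal to $x$ on $[0,2]$, to $4-x$ on $[2,4]$, and to $0$ beyond. For $|x|\le2\Lambda$ set

$$
\phi(Rc_i+x)=Rc_{i+1}+\ell x\quad(0\le i\le q-2),\qquad
\phi(Rc_{q-1}+x)=\sum_{i=1}^k\sigma(\ell x-8i).
$$

For large $R$ these $q$ intervals are disjoint, and $\phi$ is $\ell$-Lipschitz on their union. Extend $\phi$ to a compactly supported $\ell$-Lipschitz function on $\mathbb R$, and mollify it with an even kernel of radius less than $1/\ell$.

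The resulting $\phi\in\mathcal C_0^\infty$ has slope $\ell$ on $[-1,1]$. Points of $[-1,1]$ stay outside this interval at times $1,\dots,q-1$, and

$$
\phi^q(x)=\Lambda x-8i\ \text{ if }|\Lambda x-8i|\le1,\ 1\le i\le k;\qquad\phi^q(x)=0\ \text{ if }|\Lambda x|\le3. \tag{12}
$$

*(b) The reward.* Take $f$ and $K$ from Lemma A.1, and put

$$
\bar h(x,y)=-\sum_{i=1}^df(x^{(i)},y^{(i)}),\qquad\bar g(x)=(\phi(x^{(i)}))_{i=1}^d,\qquad\bar J(x)=-\tfrac{P_*}2|x|^2 .
$$

The orbits of $\bar g$ satisfy the Euler equation for $\bar h$, and their total reward telescopes to $\bar J$. Let $\psi\in\mathcal C_0^\infty$ be nonnegative, and positive exactly on $(1,2)^d$. Set

$$
h(x,y)=\bar h(x,y)+\psi(\Lambda x).
$$

Let $B$ be a closed ball centred at $0$ with $\bar g(\mathbb R^d)\subset\frac12B$. For the moment, take as state space any compact convex set containing $B$. If $\psi$ is small in $\mathcal C^2$, then $h$ satisfies (ii), and by Lemma 2.2 its optimal policy is as close to $\bar g$ as we wish. From time one on, its optimal paths lie in the interior of $B$ and solve the Euler equation. So they do not depend on the state space chosen. This defines a value function $J=\bar J+u$ and a policy $g=\bar g+v$ on all of $\mathbb R^d$.

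*(c) The shape of $u$.* Following $\bar g$ shows that $u(x)\ge\sum_t\beta^t\psi(\Lambda\bar g^t(x))$. If all terms of this sum vanish, then so do the gradients of $\psi$ at these points. In that case the $\bar g$-orbit solves the Euler equation for $h$, so $u(x)=0$ and $v(x)=0$. A coordinate of large modulus is sent by $\phi$ to the periodic point $0$. Hence $u$ and $v$ have compact support.

For $N\ge1$, (12) gives $k^{Nd}$ disjoint cubes $a+\Lambda^{-N}[-1,1]^d\subset[-1,1]^d$ on which $\bar g^{qN}(x)=\Lambda^N(x-a)$. Their points collect no bonus before time $qN$. For $\xi\in[-3,3]^d$, the orbit of $a+\Lambda^{-N-1}\xi$ is at $\xi/\Lambda$ at time $qN$, and at $0$ after $q$ more steps. Therefore

$$
u(a+\Lambda^{-N-1}\xi)\ \begin{cases}\ge\beta^{qN}\psi(\xi)&\text{if }\xi\in(1,2)^d,\\=0&\text{if }\xi\in[-3,3]^d\setminus(1,2)^d.\end{cases} \tag{13}
$$

On these cubes, for small $\psi$, the envelope formula and (15) give $\nabla u=K\ell\,v$.

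Fix an integer $j>r$, and let $t_N=\Lambda^{-N-1}/j$. At the points of (13) with $\xi\in(1,1+1/j)\times(1,2)^{d-1}$, we have $\Delta^j_{t_N}u=u$. There, $\Delta^j_{t_N}u$ is also the integral of $K\ell\,\Delta^{j-1}_{t_N}v^{(1)}$ over a segment of length $t_N$. Integration over all the cubes gives

$$
\|\Delta_{t_N}^ju\|_{\mathcal L_1}\ge c\,\beta^{qN}(k/\Lambda)^{Nd}\ge c\,t_N^{r_0},\qquad
\|\Delta_{t_N}^{j-1}v\|_{\mathcal L_1}\ge c\,t_N^{r_0-1}. \tag{14}
$$

These lower bounds involve only values in $[-1,1]^d$, where $\bar J$ is quadratic and $\bar g$ is affine. So on that cube, for $r_0<r'\le r$, neither $u$ nor $J$ agrees with a function of $\mathcal B_p^{r'}$. Likewise, neither $v$ nor $g$ agrees with a function of $\mathcal B_p^{r'-1}$.

*(d) Rescaling.* Enlarge $B$ to contain $[-1,1]^d$ and the supports of $u$ and $v$. Let $\mathcal S$ be the set of maps $\Theta x=bOx+\zeta$ with $b\in[b_0,2b_0]$, $O$ orthogonal, and $|\zeta|\le b_0$. Take $b_0$ so small that $\Theta B\subset\rho X$ for all of them. The rewards

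$$
h^\Theta(x,y)=b^2h(\Theta^{-1}x,\Theta^{-1}y)
$$

all belong to one class $\mathcal H_M^{\rm int}$. Their value functions are $b^2J\circ\Theta^{-1}$, and their policies are $\Theta\circ g\circ\Theta^{-1}$. Any one of them proves the statement. ■

Since $s\downarrow2$ as $A/\alpha\to\infty$, the orders in [10, Proposition 5.2] cannot be raised independently of the condition number. This is so for every $\beta$, $d$ and $p$, even with $\mathcal C^\infty$ rewards and interior policies.

### 5.4. Linear spaces and adaptive meshes

The *Kolmogorov width* $d_n$ of a set of functions is the infimum, over linear spaces of dimension at most $n$, of the largest distance from the set to the space. The next lemma adapts Ismagilov's averaging argument [14]. For $\Theta\in\mathcal S$, put $w_\Theta=w\circ\Theta^{-1}$ if $w$ is scalar, and $w_\Theta=O\,w\circ\Theta^{-1}$ if $w$ is $\mathbb R^d$-valued.

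**Lemma 5.4.** *Let $w\in\mathcal L_2(\mathbb R^d)$. If the $\mathcal L_2$-widths of $\{w_\Theta:\Theta\in\mathcal S\}$ are $O(n^{-r/d})$, then $w\in\mathcal B_2^{r'}$ for all $0<r'<r$.*

**Proof.** After a dilation of $w$ we may suppose that $b\in[1,2]$. Let $\Pi_R$ be the orthogonal projection onto the frequencies $|\omega|\ge R$, and put $\mathcal E(R)=\|\Pi_Rw\|_2^2$. Then $\|\Pi_Rw_\Theta\|_2^2\ge\mathcal E(2R)$.

Draw $b,O,\zeta$ independently and uniformly. Let $e$ be a unit vector with $\Pi_Re=e$. Plancherel's theorem in $\zeta$ gives

$$
\mathbb E\,|\langle w_\Theta,e\rangle|^2\le C\int_{|\omega|\ge R}\mathbb E\,|\hat w(bO^{T}\omega)|^2\,|\hat e(\omega)|^2\,d\omega\le C_0R^{-d}\mathcal E(R).
$$

The last step holds because $bO^T\omega$ has density at most $C|\omega|^{-d}$, supported outside the ball of radius $|\omega|$.

Apply $\Pi_R$ to an $n$-dimensional space with error $O(n^{-r/d})$, and sum over an orthonormal basis of the image. We obtain

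$$
\mathcal E(2R)\le Cn^{-2r/d}+C_0nR^{-d}\mathcal E(R).
$$

For large $R$ take $n=\lfloor2^{-2r-1}R^d/C_0\rfloor$. Then $(2R)^{2r}\mathcal E(2R)\le C+\frac12R^{2r}\mathcal E(R)$. Hence $\mathcal E(R)=O(R^{-2r})$, which implies the claim. ■

**Proposition 5.5.** *Let $r^*$ be the supremum of the numbers $r$ such that, for every $M$, the widths of $\{J_h:h\in\mathcal H^{\rm int}_M\}$ in the supremum norm are $O(n^{-r/d})$. Then*

$$
r^*=\min\{m,s\}.
$$

*For $\{g_h:h\in\mathcal H^{\rm int}_M\}$ the corresponding supremum is $\min\{m,s\}-1$.*

**Proof.** By Proposition 5.2, piecewise polynomials on uniform grids attain all smaller exponents.

Next take $n+1$ summands in (5), and evaluate the value functions at one suitable point of each support. The resulting vectors are the vertices of a cube of side $c\delta^m$ in $\mathbb R^{n+1}$. In the maximum norm, every proper subspace is at least half that side away from some vertex. So $r^*\le m$. The first component of the policies gives the bound $m-1$ in the same way.

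Finally let $r>s$, and consider the rewards $h^\Theta$ of Proposition 5.3. Their value and policy functions differ from $b^2u_\Theta$ and $bv_\Theta$ by families that are bounded in every $\mathcal C^j(X)$. The widths of such families decay faster than any power. Moreover, $u_\Theta$ and $v_\Theta$ are supported in $X$.

By Lemma 5.4, widths $O(n^{-r/d})$ for the value functions would give $u\in\mathcal B_2^{r'}$ for $r_0<r'<r$. Widths $O(n^{-(r-1)/d})$ for the policies would give $v\in\mathcal B_2^{r'-1}$. Both conclusions contradict (14). ■

**Proposition 5.6.** *Let $r>s$, and let $h$ be the reward of Proposition 5.3. Cover $X$ by any $n$ nondegenerate simplices or boxes contained in $X$. If $\varphi$ is a polynomial of degree at most $e$ in the interior of each of them, then*

$$
\|J_h-\varphi\|_\infty\ge c\,n^{-r/d},
$$

*with $c>0$ depending only on the problem and on $e$.*

**Proof.** We work in the coordinates of (13). Put $\varepsilon_N=\frac12\beta^{qN}\max\psi$, and suppose that the error is less than $\varepsilon_N$. For a closed cell $\Omega$ with polynomial $\varphi_\Omega$, consider the set

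$$
\{x\in\Omega:\varphi_\Omega(x)-\bar J(x)>\varepsilon_N\}.
$$

It is defined by boundedly many polynomial inequalities of bounded degree. So it has at most $C$ connected components [3].

By (13), each of the $k^{Nd}$ cubes $a+\Lambda^{-N-1}[1,2]^d$ contains a point of one of these sets, while its boundary meets none of them. Hence $k^{Nd}\le Cn$. For the least $N\ge1$ that violates this inequality, the error is therefore at least

$$
\varepsilon_N=c\,k^{-Nr_1}\ge c\,n^{-r_1/d}\ge c\,n^{-r/d}.\qquad■
$$

## 6. WHICH APPROXIMATION SCHEME?

The table lists the best exponent $r$ in an error bound $n^{-r/d}$ valid for all the classes $\mathcal H_M^{\rm int}$. The first two rows hold for $\mathcal H_M$ as well.

| Resource | Value function | Optimal policy |
|---|---|---|
| $n$ bits | $m$ | $m-1$ |
| $n$ weights, in networks as in Section 4 | $m$ | $m-1$ |
| linear space of dimension $n$ | $\min\{m,s\}$ | $\min\{m,s\}-1$ |

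**6.1. Linear or compositional approximation.** If $s\ge m$, linear schemes already have the best exponent. If $s<m$, further smoothness of the reward does not improve their exponent, whereas networks profit from all of it. For example, let $A/\alpha=10^4$. Then $s\approx3.23$ for $\beta=0.9$, and $s\approx2.13$ for $\beta=0.5$.

The separation already occurs for a single problem. For the $\mathcal C^\infty$ reward of Proposition 5.3, networks converge faster than every power of $n$, while Proposition 5.6 limits every mesh of fixed degree.

**6.2. Value or policy approximation.** In [10, Section 6.1], the extra derivative of the value function is counted in favour of approximating it. The table confirms this when each function is judged by its own error. When both are judged in units of reward, the order is reversed. Knowing the optimal reward within $\varepsilon$ takes about $\varepsilon^{-d/m}$ bits, but earning it within $\varepsilon$ takes only about $\varepsilon^{-d/(2m-2)}$.

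## 7. EXTENSIONS

The upper bounds of Proposition 3.2 do not need $D=X\times X$. Let $D\subseteq X\times X$ be any compact convex correspondence with nonempty sections. Consider the rewards of $\mathcal H_M$ whose value function under $D$ is $M$-Lipschitz. The proof of Lemma 2.2 is unchanged, so only (4) has to be checked. We use Minty's parametrization [18].

At each $x$, choose a subgradient $p$ of $-J_h$ with $|p|\le M$. The point $z=(x,g_h(x))$ maximizes over $D$ the strongly concave function

$$
(\xi,y)\mapsto h(\xi,y)+\beta J_h(y)+\langle p,\xi\rangle .
$$

Adding the resulting inequalities for two states gives

$$
\alpha|z-z'|^2\le\langle p-p',x-x'\rangle\le\tfrac14|(x+p)-(x'+p')|^2 .
$$

Thus $\Gamma_h$ is a Lipschitz image of a bounded subset of $\mathbb R^d$, and (4) follows.

The results have three limitations. The constants depend on $d$. Proposition 4.2 constructs networks but says nothing about training them. When constraints bind, the obstructions of Section 5 remain valid, but we have not determined the exact linear exponent.

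## APPENDIX

We use the extension theorem of Wells [26], in the form given in [2, Theorem 3.4]. Let $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$, with $E\subseteq\mathbb R^n$, satisfy

$$
F(z')\le F(z)+\tfrac12\langle G(z)+G(z'),z'-z\rangle+\tfrac{\nu_1}4|z-z'|^2-\tfrac1{4\nu_1}|G(z)-G(z')|^2
$$

for all $z,z'\in E$. Then $F$ extends to $\mathbb R^n$ with a $\nu_1$-Lipschitz gradient that equals $G$ on $E$. When $F$ is a quadratic polynomial and $G=\nabla F$, the condition just says that $G$ is $\nu_1$-Lipschitz on $E$.

**Lemma A.1.** *Let $\phi\in\mathcal C_0^\infty(\mathbb R)$ with $|\phi'|\le\ell<\lambda$. There are $K,\varepsilon>0$ and $f\in\mathcal C^\infty(\mathbb R^2)$ such that $(\alpha+\varepsilon)I\le\nabla^2f\le(A-\varepsilon)I$ and*

$$
f(x,y)=\tfrac{P_*}2x^2-\tfrac{\beta P_*}2y^2+\tfrac K2(y-\phi(x))^2\qquad\text{for }|y-\phi(x)|\le\varepsilon. \tag{15}
$$

**Proof.** Write $P=P_*$, $f_*=\frac P2x^2-\frac{\beta P}2y^2$ and $w=y-\phi(x)$.

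*(a) Near the graph.* Since equality holds in (9) and $\ell<\lambda$, we can choose $K$ with

$$
\frac{\ell^2}{A-P}+\frac1{A+\beta P}<\frac1K<\frac1{\alpha+\beta P}-\frac{\ell^2}{P-\alpha}.
$$

Let $f_0=f_*+\frac K2w^2$. Where $w=0$, its Hessian is $\mathrm{diag}(P,-\beta P)+Knn^T$, with $n=(-\phi',1)^T$. The left inequality makes $AI-\nabla^2f_0$ positive definite. The right one makes the determinant of $\nabla^2f_0-\alpha I$ positive, and its first diagonal entry is positive too. Since $\phi''$ is bounded, both Hessian bounds hold with a uniform margin on some strip $|w|\le\varepsilon_1\le1$.

*(b) Away from the graph.* Let $G(z)=\nabla f_*(z)-\mu z$. For two points $z,z'$ of the graph of $\phi$,

$$
\nu^2|z-z'|^2-|G(z)-G(z')|^2=(A-P)(P-\alpha)(x-x')^2-(\alpha+\beta P)(A+\beta P)(y-y')^2\ge c|z-z'|^2 .
$$

So $G$ is $\nu_1$-Lipschitz on the graph, for some $\nu_1<\nu$. Wells's theorem gives a function $f_1$ that agrees with $f_*$ to first order on the graph, and for which $\nabla f_1(z)-\mu z$ is $\nu_1$-Lipschitz.

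Let $f_{1,t}$ be its mollification with an even kernel of radius $t$. Then $(\mu-\nu_1)I\le\nabla^2f_{1,t}\le(\mu+\nu_1)I$. As $t\to0$, $f_{1,t}-f_1$ and its gradient tend to zero uniformly.

*(c) Gluing.* On the strip, $|f_0-f_1|\le Cw^2$ and $|\nabla(f_0-f_1)|\le C|w|$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\eta<1$ put $\chi(w)=\chi_0(\eta\ln(\varepsilon_1/|w|))$, with $\chi(0)=1$. Then $\chi=1$ near $0$, $\chi=0$ off the strip, and $|w\chi'|+|w^2\chi''|\le C\eta$.

Set $f=\chi(w)f_0+(1-\chi(w))f_{1,t}$. By the product rule, uniformly on $\mathbb R^2$,

$$
\nabla^2f=\chi\nabla^2f_0+(1-\chi)\nabla^2f_{1,t}+O(\eta)+o(1)\qquad(t\to0,\ \eta\text{ fixed}).
$$

Choosing first $\eta$, then $t$, and finally $\varepsilon$ small enough completes the proof. ■
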